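# Relapses and the Exact Iteration Complexity of Variational Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations that Kullback–Leibler variational boosting needs over the small bandwidth Gaussian mixture family. For sample size $n$, Guha, Bhattacharya and Pati proposed running $\exp(\sqrt n)$ iterations. We show that, with an accurate oracle, the correct order is $n$. Our main results are lower bounds in smooth reparametrizations of the normal location model. With an exact oracle and a nonrandom initialization, the algorithm can converge and then relapse, inserting a component far from the posterior at a prescribed late time. Under a mild condition on the step sizes, every predetermined schedule has worst-case error at least of order $n/k$ after $k$ steps. A matching upper bound, which needs only moment conditions on the likelihood, shows that the usual schedule $2/(k+2)$ is optimal in this class.

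## 1 INTRODUCTION

Variational inference replaces a posterior by the nearest member of a tractable family, usually in Kullback–Leibler divergence (Blei et al., 2017). Variational boosting takes this family to consist of mixtures and adds one component at a time (Guo et al., 2016; Miller et al., 2017). Each addition requires a new nonconvex optimization, so the number of iterations largely decides the cost of the method.

The theory of boosting rests on its identification with the algorithm of Frank and Wolfe (1956), whose error after $k$ steps is at most a curvature constant over $k$ (Jaggi, 2013). Locatello et al. (2018a) bound this constant for truncated components, and their bound for truncated Gaussians is exponential in the inverse variance. Locatello et al. (2018b) study components without truncation, and Dresdner et al. (2021) replace global curvature by an average of local estimates. Campbell and Li (2019) exhibit degeneracy when component variances are unrestricted, and turn to the Hellinger distance. Huix et al. (2024) give approximation bounds for mixtures with a fixed variance.

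The closest work is Guha, Bhattacharya and Pati (2020), henceforth GBP. They use Gaussian components whose bandwidth is of order $n^{-1/2}$ and ask when the divergence of the iterates from the posterior becomes bounded in probability. Their curvature argument leads to an exponential number of iterations. It does not show how many iterations are necessary.

Existing lower bounds for Frank–Wolfe concern other problems. The classical ones use quadratics on polytopes (Canon and Cullum, 1968; Jaggi, 2013; Lan, 2013). Halbey et al. (2026) obtain slow trajectories on a ball by tuning the starting point, and Harks (2026) proves lower bounds over step-size schedules for variational inequalities on polytopes. We also tune the starting point, but the source of slowness here is different. We are not aware of an earlier lower bound for boosting in terms of the sample size.

We prove three results, each in fixed dimension.

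1. The schedule $2/(k+2)$ has error $O_p\big(\{n+(\log k)^{1+d/2}\}/k\big)$ under the moment conditions of GBP (theorem 1).
2. The rate $n/k$ cannot be improved by another predetermined schedule, monotone or not, unless the schedule discounts the first component by a factor exponential in $n$. For any chosen step, some initialization makes the exact oracle return a distant component at that very step (theorem 2).
3. For the usual schedule, such relapses occur with high probability from a nonrandom initialization, even after the error has become small (theorem 3). In dimension two they can be repeated so that no iterate before $n^{1-\zeta}$ has bounded divergence, for any fixed $\zeta>0$.

## 2 BACKGROUND AND TARGET

Let $X_1,\dots,X_n$ be independent with density $f(\cdot\,;\theta_0)$, where $\theta_0\in\mathbb R^d$. Let $\pi$ be the prior density and $\pi_n$ the posterior. Fix $M>0$ and $1<c_0<2$. The small bandwidth family of GBP is
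$$
\Gamma_n=\{N(\mu,\sigma^2I_d):\ |\mu|\le M,\ \sigma_n\le\sigma\le c_0^{1/2}\sigma_n\},\qquad \mathcal Q_n=\operatorname{conv}(\Gamma_n),
$$
where $|\cdot|$ is the Euclidean norm. A *schedule* is a sequence with $\gamma_0=1$ and $\gamma_k\in(0,1)$ for $k\ge1$. The *usual schedule* is $\gamma_k=2/(k+2)$.

> **Algorithm 1:** Variational boosting with tolerance $\delta\ge0$.
>
> 1. Start from $\psi_0=\phi_0\in\Gamma_n$.
> 2. At step $k\ge0$, the oracle returns $\phi_{k+1}\in\Gamma_n$ with
> $$\int\phi_{k+1}\log\frac{\psi_k}{\pi_n}\le\inf_{\phi\in\Gamma_n}\int\phi\log\frac{\psi_k}{\pi_n}+\delta\gamma_k .$$
> 3. Set $\psi_{k+1}=(1-\gamma_k)\psi_k+\gamma_k\phi_{k+1}$.

The oracle is *exact* if $\delta=0$. Write $\mu_j$ for the mean of $\phi_j$ and $w_{j,k}$ for its weight in $\psi_k$. Our target is the error
$$
\mathcal E_k=KL(\psi_k\|\pi_n)-m_n^*,\qquad m_n^*=\inf_{\psi\in\mathcal Q_n}KL(\psi\|\pi_n).
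$$

*Remark 1:* We keep $\delta$ fixed, whereas GBP allow $\delta=\mathcal C_n/2$, with $\mathcal C_n$ the curvature. Some restriction is necessary. Letting the step tend to zero in the definition of curvature and applying Fatou's lemma gives
$$
\mathcal C_n\ge\sup_{\phi,\phi'\in\Gamma_n}\chi^2(\phi\|\phi')\ge\exp(4M^2/\sigma_n^2)-1 .
$$
The exponent in their lemma 2 should therefore be of order $\sigma_n^{-2}$ rather than $\sigma_n^{-1}$. In the normal location model with $\sigma_n=n^{-1/2}$, the oracle's objective varies by only $O_p(n)$ over $\Gamma_n$. Their tolerance would then allow the oracle to return $\phi_0$ for $e^{cn}$ steps. All our lower bounds use the exact oracle, so they do not rely on this slack.

## 3 STATISTICAL GUARANTEE FOR THE ITERATES

### 3.1 Rate of Convergence

Let $\ell(\theta)=\log\{f(X_1;\theta)/f(X_1;\theta_0)\}$ and $KL(\theta_0\|\theta)=-E\ell(\theta)$. The symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on $\theta$, $n$ or $k$.

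*Assumption 1:* $|\theta_0|\le M$.

*Assumption 2:* $\sigma_n\le n^{-1/2}\le c_0^{1/2}\sigma_n$.

*Assumption 3:* For some $q\ge0$ and all $\theta$,
$$
KL(\theta_0\|\theta)+E[\ell(\theta)^2]\lesssim|\theta-\theta_0|^2(1+|\theta|)^q,\qquad|\log\pi(\theta)|\lesssim(1+|\theta|)^q .
$$

*Assumption 4:* $KL(\theta_0\|\theta)\gtrsim|\theta-\theta_0|^2$ for $|\theta|\le M+1$.

These follow from the assumptions of GBP by Taylor expansion at $\theta_0$. They require no smoothness of the realized likelihood.

**Theorem 1:** *Suppose that assumptions 1–4 hold, and use the usual schedule with a fixed $\delta$. For every $\epsilon\in(0,1)$ there is a constant $C$ such that, for each $n\ge2$, with probability at least $1-\epsilon$,*
$$
\mathcal E_k\le C\,\frac{n+(\log k)^{1+d/2}}{k}\tag{1}
$$
*simultaneously for all $k\ge1$, all initializations and all admissible oracle answers.*

**Corollary 1:** *In the setting of theorem 1, $\mathcal E_{k_n}=O_p(1)$ if $k_n\gtrsim n$, and $\mathcal E_{k_n}=o_p(1)$ if $k_n/n\to\infty$. In particular, whenever $m_n^*=O_p(1)$, order $n$ iterations give $KL(\psi_{k_n}\|\pi_n)=O_p(1)$.*

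### 3.2 Sketch of Proof of Theorem 1

A component at distance $t$ from $\theta_0$ costs at least order $nt^2$ in negative log-likelihood. The oracle accepts this cost only if the new mean is at distance $\gtrsim t$ from all earlier means. Outside a small neighborhood of $\theta_0$, each dyadic annulus therefore receives a bounded number of components. Their costs form a geometric series with sum $O(n)$. The remaining components have a common integrable envelope, and their contributions telescope.

The packing step is familiar from optimistic global optimization (Munos, 2011). The telescoping step is analogous to the logarithmic potential argument of Hazan et al. (2007).

## 4 LOWER BOUNDS FOR THE ALGORITHM

### 4.1 The Models

In this section the oracle is exact and $\sigma_n=n^{-1/2}$. The constants $d$, $M$ and $c_0$ are arbitrary. We use the models
$$
X_i\sim N(\Lambda(\theta),I_d),\qquad\pi=N(0,I_d),\qquad\theta_0=0.\tag{2}
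$$
Here $\Lambda$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$ that fixes $0$ and is linear outside a compact set. It does not depend on $n$ or on the schedule. Thus (2) is a regular model, obtained from the normal location model by a change of parameter.

Since $KL(\theta_0\|\theta)=|\Lambda(\theta)|^2/2$ and $E[\ell(\theta)^2]=|\Lambda(\theta)|^2+|\Lambda(\theta)|^4/4$, assumptions 1–4 hold. We check in the appendix that $m_n^*=O_p(1)$.

### 4.2 Predetermined Schedules

**Theorem 2:** *There are a model of the form (2) and constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $|\overline X_n|\le c$ and $1\le K\le e^{cn}$. Take any schedule with*
$$
\prod_{k=1}^{K-1}(1-\gamma_k)\ge e^{-cn}.\tag{3}
$$
*For every $j\in\{1,\dots,K\}$, some initialization in $\Gamma_n$ forces $|\mu_j-\theta_0|\ge c$. Moreover, some initialization forces*
$$
\mathcal E_K\ \ge\ c\,n\max_{j\le K}w_{j,K}\ \ge\ \frac{cn}{K}.\tag{4}
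$$
*Both conclusions hold however the oracle breaks ties.*

*Remark 2:* The event $|\overline X_n|\le c$ has probability tending to one. The schedule may depend on $n$, $K$ and the data, but is chosen before the initialization. Condition (3) holds, for example, for arbitrary $\gamma_1,\gamma_2,\ldots\in(0,1/2]$ when $K\le cn$. There is no lower bound on the steps, so the theorem covers schedules that explore with many tiny steps before taking a large one.

*Remark 3:* Bounds (1) and (4) match whenever $\log K\le n^{2/(d+2)}$. In this range the best worst-case error over schedules satisfying (3) is of order $n/K$, and the usual schedule attains it.

### 4.3 Relapse from a Nonrandom Initialization

The initialization in theorem 2 depends on the data. For the usual schedule we can remove this dependence and prescribe several relapses.

**Theorem 3:** *Let $N\ge1$, with $d\ge2$ if $N\ge2$. There are a model of the form (2) and $c>0$ with the following property. Let $T_n/\log n\to\infty$ and $\log T_n\le\sqrt n$. Then one can choose nonrandom initializations so that the usual schedule behaves as follows.*

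*For every $\epsilon\in(0,1)$ there is $C$ such that, for all large $n$, with probability at least $1-\epsilon$, there are times $1=\tau_0<\tau_1<\dots<\tau_N$ with $T_n^i/C\le\tau_i\le CT_n^i$ and*
$$
\mathcal E_k\le C\left\{\frac{n\log n}{k^2}+\frac{(\log k)^{1+d/2}}{k}\right\}\qquad(2\le k<\tau_1),\tag{5}
$$
$$
\mathcal E_k\ge\frac{cn\tau_i}{k^2}\qquad(0\le i\le N,\quad\tau_i\le k\le e^{cn}).\tag{6}
$$

*Remark 4:* Take $T_n=n^{0.9}$. After $n^{0.6}$ iterations the error tends to zero in probability. At an iteration of order $n^{0.9}$ it is again of order $n^{0.1}$, the largest order that theorem 1 permits.

**Corollary 2:** *Use the usual schedule.*

*(a) In every dimension there is a model (2) such that, for every sequence of positive integers $k_n=o(n)$, some nonrandom initializations give $KL(\psi_{k_n}\|\pi_n)\to\infty$ in probability.*

*(b) For $d\ge2$ and $\zeta>0$, there are a model (2) and nonrandom initializations such that, with probability tending to one, $\mathcal E_k\ge n^{1-\zeta}/k$ for all $1\le k\le n$.*

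Part (a) shows that the order $n$ in corollary 1 is exact. Part (b) shows that, for $d\ge2$, keeping the best iterate or stopping early cannot lower the exponent.

### 4.4 Sketch of Proofs of Theorems 2 and 3

We place a *trap* at a point $h$ far from $\theta_0$. At $h$, the likelihood cost almost equals the oracle's reward for moving away from $\phi_1$. The components added near $\theta_0$ are all farther from $h$ than $\phi_1$ is, so $\phi_1$ continues to determine the tail of the mixture there. As its weight decays, the trap becomes more attractive, and eventually the oracle selects it.

There are two difficulties. First, the log-likelihood at $h$ fluctuates by order $\sqrt n$, while the weight of $\phi_1$ changes the objective by only about $2\log k$. We choose the slope of $\Lambda$ at zero so that $\mu_1$ moves with $\overline X_n$ at unit rate. The two fluctuations then cancel.

Second, a general schedule might meet the trap at a step of negligible weight. We show that the gap between the best trap value and the best value near $\theta_0$ decreases strictly at every step, however small the step is. The intermediate value theorem then lets us choose the step at which this gap changes sign.

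## 5 CONCLUDING REMARKS

With an accurate oracle, boosting over the small bandwidth family needs order $n$ iterations in the worst case, although the curvature is exponential in $n$. What prevents a smaller bound is the late insertion of a single distant component with a weight fixed in advance.

The initializations in our lower bounds are finely tuned, and we do not claim that typical ones relapse. The results count oracle calls rather than their cost, and the constants depend on $d$. They do not cover rules, such as line search, that inspect a component before weighting it.

## 6 SUPPLEMENTARY MATERIALS (APPENDIX)

### NOTATION

We change variables to $y=(\theta-\theta_0)/\sigma_n$, which preserves Kullback–Leibler divergence. Components become $\phi_{x,s}=N(x,s^2I_d)$, where $1\le s^2\le c_0$ and $x$ ranges over a ball that contains $0$ and has diameter $O(\sqrt n)$. Put $x_j=(\mu_j-\theta_0)/\sigma_n$ and $\phi^\circ=\phi_{0,1}$. Uniformly over components,
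$$
\phi_{x,s}(y)\le e^{-|y-x|^2/4}\le1,\qquad\int\phi_{x,s}\log\phi_{x',s'}=-\frac{|x-x'|^2}{2s'^2}+O(1).\tag{7}
$$

Write the posterior density of $y$ as a multiple of $e^{-V(y)}$, and set
$$
V(\psi)=\int\psi V,\qquad F(\psi)=\int\psi\log\psi+V(\psi),\qquad g_k(\phi)=\int\phi\log\psi_k+V(\phi).
$$
The oracle minimizes $g_k$, and $\mathcal E_k=F(\psi_k)-\inf_{\mathcal Q_n}F$. Neither is affected by adding a constant to $V$.

Define $a_1=A_1=1$, $A_{k+1}=A_k/(1-\gamma_k)$ and $a_{k+1}=\gamma_kA_{k+1}$. For $k\ge1$ we have
$$
\psi_k=S_k/A_k,\qquad S_k=\sum_{j=1}^ka_j\phi_j .
$$
For the usual schedule, $a_k=k$ and $A_k=k(k+1)/2\le k^2$. Unnumbered constants $c,C$ may change from line to line.

### PROOF OF THEOREM 1

The only statistical input is the pair of bounds
$$
V(\phi^\circ)\le B,\qquad V(\phi_{x,s})\ge\alpha|x|^2-B\quad\text{for every component}.\tag{8}
$$

**Lemma 1:** *Under assumptions 1–4 there is $\alpha>0$, and for every $\epsilon$ a constant $B$, such that for each $n$, (8) holds with probability at least $1-\epsilon$ for a suitable choice of the additive constant in $V$.*

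*Proof.* Let $L_n(y)$ be the log-likelihood ratio of the sample at $\theta_0+\sigma_ny$ against $\theta_0$. Take $V(y)=-L_n(y)-\log\pi(\theta_0+\sigma_ny)$. By assumption 3, $\int|L_n(y)|e^{-|y|}dy<\infty$ almost surely, so all integrals below exist.

The prior contributes $O(1)$ to $V(\phi_{x,s})$, uniformly over components. The mean and variance of $\int\phi^\circ L_n$ are $O(n\sigma_n^2)=O(1)$. Chebyshev's inequality gives the first bound in (8).

For the second we use a standard truncation. For each $T\ge1$ there is $C_T\ge1$ such that
$$
e^t-1-t\le C_T(e^{t/2}-1)^2+t^2/T\qquad(t\in\mathbb R).
$$
The first term suffices for $t\ge-T$ and the second for $t<-T$. Since $Ee^{\ell}\le1$,
$$
KL(\theta_0\|\theta)=E(e^\ell-1-\ell)+1-Ee^\ell\le2C_T(1-Ee^{\ell/2})+E[\ell^2]/T .
$$
Taking $T$ large gives $1-Ee^{\ell/2}\gtrsim|\theta-\theta_0|^2$ for $|\theta|\le M+1$. Hence, for some $c_1>0$,
$$
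Ee^{L_n(y)/2}\le e^{-c_1|y|^2}\quad\text{on }Y=\{y:|\theta_0+\sigma_ny|\le M+1\}.
$$
This expectation is at most $1$ everywhere.

Let $\omega(y)=e^{\alpha|y|^2}$ on $Y$ and $\omega(y)=e^{-\alpha|y|^2}$ off $Y$. For small $\alpha<c_1$, (7) gives
$$
e^{\alpha|x|^2/2}\phi_{x,s}(y)\le\omega(y).
$$
On $Y$ this follows from $|x|^2\le2|y|^2+2|x-y|^2$. Off $Y$ we have $|x-y|\ge1/\sigma_n$, so $|x|$ and $|y|$ are both at most $(1+2M)|x-y|$.

The variable $Z=\int\omega e^{L_n/2}$ has expectation bounded in $n$. Jensen's inequality gives $-\int\phi_{x,s}L_n\ge\alpha|x|^2-2\log Z$ for all components at once. Markov's inequality completes the proof. ∎

**Lemma 2:** *Assume (8), let $n\ge2$, and use the usual schedule. There are constants $C,C_1,C_2,B_1$, depending only on $\alpha,B,\delta,d,M,c_0$, for which the following hold.*

*(a) Let $K\ge2$ and $r^2\ge C_1\log K$. Call an index $1\le j\le K$ far if $|x_j|>r$, and near otherwise. Let $J$ be one plus the last far index, with $J=1$ if there is none. There are at most $C\log n$ far indices, and*
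$$
\mathcal E_K\le C\left(\frac{nJ}{K^2}+\frac{r^{d+2}}{K}\right).
$$

*(b) For every integer $k\ge C_2\log n$, some $j\in(k,2k]$ satisfies $g_{j-1}(\phi_j)>-B_1$.*

*Proof. Step 1: packing.* Comparison with $\phi^\circ$ gives $g_{j-1}(\phi_j)\le B+\delta$. For $1\le i<j\le K$ we have $\psi_{j-1}\ge K^{-2}\phi_i$. By (7) and (8),
$$
|x_j-x_i|^2\ge2\alpha|x_j|^2-C\log K .
$$
Choose $C_1$ so large that $r\ge1$ and the right side is at least $\alpha|x_j|^2$ for every far $j$. A volume comparison then bounds by a constant the number of indices with $2^lr<|x_j|\le2^{l+1}r$, for each $l\ge0$. Thus there are at most $C\log n$ far indices, and
$$
\sum_{j\text{ far}}|x_j|^2\le Cn.\tag{9}
$$

*Step 2: recursion.* The Bregman identity for $F$ (lemma 1 of GBP) reads
$$
F(\psi_{k+1})=(1-\gamma_k)F(\psi_k)+\gamma_kg_k(\phi_{k+1})+KL(\psi_{k+1}\|\psi_k).
$$
It follows from $F(\psi)=g_k(\psi)+KL(\psi\|\psi_k)$ and the linearity of $g_k$, which also give $\inf_{\Gamma_n}g_k\le\inf_{\mathcal Q_n}F$. Therefore
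$$
\mathcal E_{k+1}\le(1-\gamma_k)\mathcal E_k+\delta\gamma_k^2+KL(\psi_{k+1}\|\psi_k).
$$
In particular $\mathcal E_1\le Cn$.

For $j\ge2$ put $I_j=\int\phi_j\log(S_j/S_{j-1})\ge0$. We have $\int S_{j-1}\log(S_j/S_{j-1})\le j$ and $A_j\log(A_j/A_{j-1})\ge j$. These imply $A_jKL(\psi_j\|\psi_{j-1})\le jI_j$. Summing the recursion gives
$$
A_K\mathcal E_K\le Cn+2\delta K+\sum_{j=2}^KjI_j.\tag{10}
$$

*Step 3: far indices.* Since $S_j\le K^2$ and $S_{j-1}\ge\phi_i$ for $1\le i<j$,
$$
I_j\le C\log K+|x_j-x_i|^2/2.\tag{11}
$$
Let $\rho_j=\min_{1\le i<j}|x_i|$. For far $j\ge2$, (11) gives $I_j\le C|x_j|^2+\rho_j^2$. If $\rho_j\le2|x_j|$, the last term is controlled by (9). Otherwise $\rho_{j+1}<\rho_j/2$, so these terms decrease geometrically and sum to $O(n)$. The far indices therefore contribute at most $CnJ$ to (10).

*Step 4: near indices.* Let $j_0\le J$ be the first near index, if there is one. By (11) it contributes at most $CJ(n+r^2)$. Every near component is bounded by $\Phi(y)=\exp\{-(|y|-r)_+^2/4\}$. Since $S_j$ increases with $j$,
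$$
\sum_{j>j_0,\ j\text{ near}}I_j\le\int\Phi\log\frac{S_K}{S_{j_0}}\le\int\Phi\log\frac{K^2}{\phi_{j_0}}\le C\int\Phi(y)(r^2+|y|^2)\,dy\le Cr^{d+2}.
$$
Substituting in (10) proves (a).

*Step 5: proof of (b).* Take $K=2k$ and $r^2=C_1\log(2k)$. Suppose that $g_{j-1}(\phi_j)\le-B_1$ for all $j\in(k,2k]$. Partition $\mathbb R^d$ into unit cubes. Let $n_Q$ count the near indices in $(k,2k]$ with $x_j$ in the cube $Q$.

Suppose $n_Q\ge2$, and let $j$ be the last such index. Each earlier one has weight at least $1/(2k)$ in $\psi_{j-1}$. Concavity of the logarithm, (7) and (8) give
$$
-B_1\ge\log\frac{n_Q-1}{2k}+\alpha\operatorname{dist}(0,Q)^2-C .
$$
Sum the resulting bounds on $n_Q$ over the cubes meeting $\{|x|\le r\}$, and add the far indices. This gives
$$
k\le C\log n+C(\log2k)^{d/2}+Cke^{-B_1},
$$
which is impossible when $B_1$ and $C_2$ are large. ∎

Theorem 1 follows from lemma 1 and lemma 2(a), with $r^2=C_1\log K$ and $J\le K+1$. The case $K=1$ was covered in step 2. Corollary 1 is immediate. ∎

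### CONSTRUCTION OF THE MODELS

Fix $N$ as in theorem 3. For theorem 2, take $N=1$. Let $\kappa>1$ solve
$$
\kappa^2-1/c_0=\kappa.\tag{12}
$$

*The traps.* Let $e_1,e_2,\dots$ be the coordinate vectors. The set $\mathcal A=\{v:\kappa|v|\le|v-e_1|\}$ is compact, and $\langle e_1,v-e_1\rangle\le-1/2$ on it.

If $N=1$, put $h_1=Me_1/4$ and $u=e_1$. If $N\ge2$, put $h_i=M4^{-i}e_1+i\beta_0e_2$ for $1\le i\le N$, and $u=e_2$. For small $\beta_0>0$,
$$
0<|h_i|<M,\qquad\max_{v\in\mathcal A}\langle h_i,v-e_1\rangle<0,\qquad|h_i-h_l|>|h_i|\quad(l<i),\tag{13}
$$
because these strict inequalities hold at $\beta_0=0$.

*The map.* Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $\mathbb R^d\setminus\{0\}$ such that:

- $\chi=1$ exactly at $h_1,\dots,h_N$, with negative definite Hessian there;
- $(\kappa-1)|\langle\theta,\nabla\chi(\theta)\rangle|\le1/2$ for all $\theta$.

For example, take $\chi(\theta)=\chi_0(|\theta|)\big(1-\epsilon_0\prod_i|\theta-h_i|^2\big)$. Here $\chi_0:(0,\infty)\to[0,1]$ is a compactly supported cutoff that equals $1$ near every $|h_i|$ and varies sufficiently slowly in $\log|\theta|$. The constant $\epsilon_0>0$ is then chosen small.

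For small $\eta>0$, put $p=\eta e_1$ and
$$
\Lambda(\theta)=(1-\chi(\theta))\,\kappa\theta+\chi(\theta)(\theta-p).
$$
At $\eta=0$ this equals $t(\theta)\theta$, where $t=\kappa-(\kappa-1)\chi\ge1$. Its Jacobian determinant is then $t^{d-1}(t+\langle\theta,\nabla t\rangle)\ge1/2$, so the determinant stays positive for small $\eta$. Outside a compact set $\Lambda(\theta)=\kappa\theta$. Thus $\Lambda$ is a proper local diffeomorphism of $\mathbb R^d$, and hence a diffeomorphism by Hadamard's theorem. Both it and its inverse are Lipschitz. We record that
$$
\Lambda(h_i)=h_i-p,\qquad D\Lambda(h_i)=I_d,\qquad\langle h_i-p,u\rangle=i\beta,\tag{14}
$$
where $\beta=M/4-\eta$ if $N=1$ and $\beta=\beta_0$ otherwise.

*The neighborhoods.* The function $R_0(\theta)=(t(\theta)^2-1)|\theta|^2/2$ is nonnegative. It vanishes exactly at $0,h_1,\dots,h_N$, with positive definite Hessian at each of these points. By (13), we can choose disjoint closed balls $H_0,H_1,\dots,H_N\subset\{|\theta|<M\}$ centered at these points, and then $b\in(0,1)$, with the following properties. Write $H=H_1\cup\dots\cup H_N$.

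- **(G1)** $\chi=0$ within distance $b$ of $H_0$, and $\nabla^2R_0\succeq3bI_d$ within distance $b$ of $H_0\cup H$.
- **(G2)** $R_0\ge b$ on $\{|\theta|\le M\}\setminus(H_0\cup H)$.
- **(G3)** $\langle h,v-e_1\rangle\le-2b$ for $h\in H$ and $v\in\mathcal A$.
- **(G4)** $|h-h'|^2\ge|h|^2+b$ for $h\in H_i$, $h'\in H_l$ and $1\le l<i$.

The balls and $b$ do not depend on $\eta$. Neither do the constants in the estimates below, up to the end of the proof of theorem 2. We first fix $\eta$ sufficiently small and then take $n$ sufficiently large.

*The initialization.* Write $z=\overline X_n$ and assume $|z|\le\eta^3$. In the original coordinates, start from
$$
\psi_0=N\big(\mu_0,\ c_0I_d/n\big),\qquad\mu_0=-c_0\kappa(p+\lambda u),\qquad|\lambda|\le\eta^{3/2}.\tag{15}
$$
The number $\lambda$ is the only quantity we tune. Put $P(\theta)=|\Lambda(\theta)-z|^2/2$, and take $V(y)=nP(y/\sqrt n)+|y|^2/(2n)$. Since $P$ has uniformly bounded Hessian,
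$$
V(\phi_{\sqrt n\theta,s})=nP(\theta)+O(1)\qquad(|\theta|\le M).\tag{16}
$$
Also $V(y)\ge c|y|^2-n|z|^2/2$. It follows that (8) holds whenever $n|z|^2$ is bounded, and that $m_n^*\le F(\phi^\circ)+\log\int e^{-V}=O_p(1)$.

For $\psi\in\mathcal Q_n$, write $g_\psi(x,s)=\int\phi_{x,s}(\log\psi+V)$.

**Lemma 3:** *The following hold for the initialization (15).*

*(a) For every $\psi\in\mathcal Q_n$ and $0\le i\le N$, the function $g_\psi$ on $\sqrt nH_i\times[1,\sqrt{c_0}]$ is $b$-strongly convex in $x$ and strictly increasing in $s$.*

*(b) The component $\phi_1$ is unique, has $s=1$, and depends continuously on $\lambda$. Its mean is $\mu_1=p+z+\lambda u+O(1/n)$.*

*(c) Suppose $\psi\in\mathcal Q_n$ and $\psi\ge e^{-\eta^3n}\phi_1$. Every minimizer of $g_\psi$ has $s=1$ and $x\in\sqrt n(H_0\cup H)$. If $\sqrt n\theta$ minimizes $g_\psi(\cdot,1)$ over $\sqrt nH_0$, then*
$$
\langle h-\mu_1,\theta-\mu_1\rangle\le-b\eta\qquad\text{for all }h\in H.\tag{17}
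$$

*(d) We have $\min_{\sqrt nH_0}g_{\phi_1}(\cdot,1)\ge-C\eta^2n$. For $1\le i\le N$,*
$$
\min_{\sqrt nH_i}g_{\phi_1}(\cdot,1)=i\beta n\lambda+O\big(1+n\lambda^2+n|\lambda||z|\big).\tag{18}
$$

*Proof.* (a) Split the integrand as
$$
\log\psi+V=\big(\log\psi+|y|^2/2\big)+\big(V-|y|^2/2\big).
$$
All component variances are at least $1$, so the first term is the logarithm of a sum of log-convex functions and is convex. Its Gaussian average is therefore convex in $x$ and nondecreasing in $s$.

The second term has bounded Hessian. By (G1), for small $\eta$ this Hessian is at least $2bI_d$ within distance $b\sqrt n$ of $\sqrt nH_i$. Its Gaussian average is thus at least $bI_d$ for large $n$, which gives strong convexity. Strict monotonicity follows by applying $\partial_s\int\phi_{x,s}v=s\int\phi_{x,s}\operatorname{tr}\nabla^2v$ to $v=V-|y|^2/2$.

(b) By (7) and (16),
$$
n^{-1}g_{\psi_0}(\sqrt n\theta,s)=P(\theta)-\frac{|\theta-\mu_0|^2}{2c_0}+O(1/n)=R_0(\theta)+\frac{1-1/c_0}{2}|\theta|^2+O(\eta).
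$$
Comparison with $\theta=0$ places every minimizer in $H_0$. By (a), the minimizer is unique and has $s=1$. Uniqueness on a compact set gives continuity in $\lambda$.

Within distance $b$ of $H_0$ we have $P(\theta)=|\kappa\theta-z|^2/2$. Using (12) and (15), for $x\in\sqrt nH_0$,
$$
\nabla_xg_{\psi_0}(x,1)=\kappa(\kappa x-\sqrt nz)-\frac{x-\sqrt n\mu_0}{c_0}+O(n^{-1/2})=\kappa\{x-\sqrt n(p+z+\lambda u)\}+O(n^{-1/2}).
$$
The remainder consists of the prior term $x/n$ and an exponentially small Gaussian tail. Strong convexity now gives $x_1=\sqrt n(p+z+\lambda u)+O(n^{-1/2})$.

(c) Put $R(\theta)=P(\theta)-|\theta-\mu_1|^2/2$. On $\{|\theta|\le M\}$, the difference $R-R_0$ and its first two derivatives are $O(\eta)$. We have
$$
g_\psi(\sqrt n\theta,s)\ge nR(\theta)-\eta^3n-C,\qquad g_\psi(0,1)\le n\eta^6/2+C .
$$
Any component that does at least as well as $\phi^\circ$ therefore has $R(\theta)\le2\eta^3$. By (G2), its mean is in $H_0\cup H$. By (a), a minimizer has $s=1$.

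If such a mean lies in $H_0$, write it as $\theta=\eta v$. Then
$$
|\kappa v-z/\eta|^2\le|v-\mu_1/\eta|^2+4\eta .
$$
Here $|z|/\eta\le\eta^2$ and $\mu_1/\eta=e_1+O(\eta^{1/2})$. Since $\kappa>1$, the vector $v$ is bounded, and $\operatorname{dist}(v,\mathcal A)\to0$ uniformly as $\eta\to0$. By (G3), $\langle h-\mu_1,\theta-\mu_1\rangle\le\eta(-2b+o(1))$, which gives (17).

(d) We have $g_{\phi_1}(\sqrt n\theta,1)=nR(\theta)+O(1)$. On $H_0$,
$$
2R(\theta)=|\kappa\theta-z|^2-|\theta-\mu_1|^2\ge-C\eta^2 .
$$
For the traps, put $\xi=\mu_1-p-z=\lambda u+O(1/n)$. By (14),
$$
R(h_i)=\langle h_i-p-z,\xi\rangle-|\xi|^2/2,\qquad\nabla R(h_i)=\xi .
$$
Since $R$ is $2b$-strongly convex on $H_i$, its minimum there is $R(h_i)+O(|\xi|^2)$. This proves (18). ∎

**Lemma 4:** *Let $\phi$ be $\phi_1$ or a component with mean in $H$. If $\psi\in\mathcal Q_n$ gives $\phi$ weight $w\ge e^{-\eta^3n}$, then $KL(\psi\|\pi_n)-m_n^*\ge\eta^2nw/4$.*

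*Proof.* For small $\eta$ we have $P\ge\eta^2/2$ at $\mu_1$ and on $H$. Thus $F(\phi)\ge n\eta^2/2-C$, while $\inf F\le F(\phi^\circ)\le n\eta^6/2+C$.

Write $\psi=(1-w)\psi'+w\phi$ with $\psi'\in\mathcal Q_n$. The inequalities $\psi\ge(1-w)\psi'$ and $\psi\ge w\phi$ give
$$
F(\psi)\ge(1-w)F(\psi')+wF(\phi)-w\log(e/w).
$$
Hence $F(\psi)-\inf F\ge w\{F(\phi)-\inf F-1-\eta^3n\}\ge\eta^2nw/4$. ∎

### PROOF OF THEOREM 2

We prove the theorem with $c=\eta^3$, so that (3) reads $A_K\le e^{\eta^3n}$.

Consider the *confined run*. It has the same first component $\phi_1$, but afterwards minimizes only over components with mean in $H_0$. By lemma 3(a) and induction, its components are unique, have $s=1$, and depend continuously on $\lambda$. The means $\mu_2,\dots,\mu_K$ satisfy (17). For this run and $1\le k\le K$, define
$$
G_k(x)=\int\phi_{x,1}(\log S_k+V),\qquad U_k=\min_{\sqrt nH_0}G_k,\qquad W_k=\min_{\sqrt nH}G_k,\qquad\Delta_k=W_k-U_k .
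$$
Each $\Delta_k$ is continuous in $\lambda$. By lemma 3(c), the actual run agrees with the confined run as long as $\Delta_k>0$. If $\Delta_1,\dots,\Delta_{j-2}>0$ and $\Delta_{j-1}<0$, then the actual run has $\mu_j\in H$.

*Step 1: $\Delta_k$ is strictly decreasing in $k$.* Let $1\le k<K$. For $h\in H$, a Gaussian integral and (17) give
$$
\int\phi_{\sqrt nh,1}\frac{\phi_{k+1}}{\phi_1}=\exp\{n\langle h-\mu_1,\mu_{k+1}-\mu_1\rangle\}\le e^{-b\eta n}.
$$
Using $S_k\ge\phi_1$ and $\log(1+t)\le t$, we obtain
$$
0\le W_{k+1}-W_k\le a_{k+1}e^{-b\eta n}\le\gamma_ke^{-(b\eta-\eta^3)n}.\tag{19}
$$

Next let $x=x_{k+1}$ and $x'$ be the minimizers of $G_k$ and $G_{k+1}$ on $\sqrt nH_0$. Since $S_k\le A_{k+1}$, we have $S_{k+1}/S_k\ge1+\gamma_k\phi_{x,1}$. Strong convexity and the bound $\log(1+t)\ge t/2$ on $[0,1]$ give
$$
\begin{aligned}
U_{k+1}-U_k&=G_k(x')-G_k(x)+\int\phi_{x',1}\log\frac{S_{k+1}}{S_k}\\
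&\ge\frac b2|x'-x|^2+\frac{\gamma_k}{2}(4\pi)^{-d/2}e^{-|x'-x|^2/4}\ \ge\ c_2\gamma_k,
\end{aligned}\tag{20}
$$
where $c_2>0$ depends only on $b$ and $d$. Both (19) and (20) are proportional to $\gamma_k$. Hence $\Delta_{k+1}<\Delta_k$ for all $n\ge n_0$, where $n_0$ does not depend on the schedule.

*Step 2: signs at the endpoints.* Summing (19) gives $W_1\le W_k\le W_1+1$. By lemma 3(d) and comparison with $x=0$,
$$
-C\eta^2n\le U_1\le U_k\le\log A_k+V(\phi^\circ)\le2\eta^3n .
$$
At $\lambda=\pm\eta^{3/2}$, (18) with $N=1$ gives $W_1=\pm\beta\eta^{3/2}n+O(\eta^3n)$. For small $\eta$, every $\Delta_k$ is therefore positive at the right endpoint and negative at the left endpoint.

*Step 3: choosing the step.* For $j=1$, any $\lambda$ gives $|\mu_1|\ge\eta/2$. For $j=2$, take $\lambda=-\eta^{3/2}$. For $j\ge3$, the intermediate value theorem gives a $\lambda$ with $\Delta_{j-2}+\Delta_{j-1}=0$. By step 1,
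$$
\Delta_1>\dots>\Delta_{j-2}>0>\Delta_{j-1}.
$$
Thus $\mu_j\in H$ for the chosen $j\ge2$, however ties are broken. Finally, choose $j$ to maximize $w_{j,K}$. This weight depends only on the schedule and is at least $1/K\ge e^{-\eta^3n}$. Lemma 4 gives (4). ∎

### PROOF OF THEOREM 3

Write $T=T_n$, and use (15) with the nonrandom value
$$
\lambda=\frac{2\log T}{\beta n}=O(n^{-1/2}).
$$
Work on an event $\{n|z|^2\le C\}$ of probability at least $1-\epsilon$. Constants may now depend on $\eta$ and $\epsilon$. On this event (8) holds, so lemma 2 applies. Equation (18) becomes
$$
\min_{\sqrt nH_i}g_{\phi_1}(\cdot,1)=2i\log T+O(1).\tag{21}
$$
For $k\le T^{N+1}$ we have $\log A_k=O(\sqrt n)$, so lemma 3(c) applies to $\psi_k$. For $1\le i\le N$, let $\tau_i$ be the first index $j\ge1$ with $\mu_j\in H_i$.

*Step 1: no trap is selected early.* Since $\psi_k\ge\phi_1/k^2$, lemma 3(a) and (21) show that $g_k\ge2\log(T^i/k)-C$ on components with mean in $H_i$. On the other hand, $g_k(\phi^\circ)\le C$. Hence $\tau_i\ge T^i/C$.

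*Step 2: each trap is selected in time.* Put $k=\lceil C_3T^i\rceil$, where $C_3$ is a large constant, and suppose that $\tau_i>2k$. By step 1 and $T\to\infty$, we also have $\tau_l>2k$ for $l>i$. Thus $\mu_2,\dots,\mu_{2k}$ lie in $H_0\cup\dots\cup H_{i-1}$. By (17) and (G4),
$$
|h-\mu_j|^2-|h-\mu_1|^2\ge2b\eta\qquad(h\in H_i,\ 2\le j\le2k).
$$
For a sufficiently small fixed $\nu\in(0,1]$, it follows that
$$
\int\phi_{\sqrt nh,1}\Big(\frac{\phi_j}{\phi_1}\Big)^\nu=\exp\Big\{-\frac{n\nu}2\big(|h-\mu_j|^2-|h-\mu_1|^2\big)+\frac{n\nu^2}2|\mu_j-\mu_1|^2\Big\}\le e^{-cn}.
$$
Use the inequality $\log(1+\sum_jt_j)\le\nu^{-1}\sum_jt_j^\nu$, valid for $t_j\ge0$. For $k\le k'<2k$ it gives
$$
\int\phi_{\sqrt nh,1}\log\frac{S_{k'}}{\phi_1}\le4\nu^{-1}k^2e^{-cn}\le1 .
$$
By (21) and exactness of the oracle, every such $k'$ satisfies
$$
g_{k'}(\phi_{k'+1})\le2i\log T-\log A_{k'}+C\le C-2\log C_3 .
$$
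For large $C_3$ the right side is below $-B_1$. Since $k\ge C_2\log n$ for large $n$, this contradicts lemma 2(b). Therefore $\tau_i\le CT^i$, and the times $\tau_i$ are increasing for large $n$.

*Step 3: the lower bound.* The weight of $\phi_{\tau_i}$ in $\psi_k$ is at least $\tau_i/k^2$. This includes $\tau_0=1$. Lemma 4 gives (6) with $c=\eta^3/2$.

*Step 4: convergence before the first relapse.* By lemma 2(b), some $j_1$ with $2\le j_1\le C\log n$ satisfies $\min g_{j_1-1}>-B_1$. Let $2\le k<\tau_1$. For $j_1\le j\le k$ we have $\psi_{j-1}\ge\psi_{j_1-1}/k^2$, and hence $g_{j-1}(\phi_j)\ge-B_1-2\log k$. The mean $\mu_j$ lies in $H_0$, so lemma 3(a) gives
$$
\frac b2|x_j|^2\le g_{j-1}(\phi^\circ)-g_{j-1}(\phi_j)\le C\log k .
$$
Apply lemma 2(a) with $K=k$ and $r^2$ a large multiple of $\log k$. No index from $j_1$ onward is far, so $J\le j_1\le C\log n$. This proves (5). ∎

### PROOF OF COROLLARY 2

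(a) Take $N=1$ and $T_n=\max\{k_n^{3/2}n^{-1/2},\,n^{1/10}\}$. For those $n$ with $k_n<n^{2/5}$, (6) with $i=0$ gives $\mathcal E_{k_n}\gtrsim n^{1/5}$. For the remaining $n$, we have $T_n/k_n=(k_n/n)^{1/2}\to0$. Hence $\tau_1\le k_n$ for large $n$, and (6) with $i=1$ gives $\mathcal E_{k_n}\gtrsim(n/k_n)^{1/2}$. Both bounds diverge, and $\epsilon$ is arbitrary.

(b) Choose $N$ with $1/(N+1)<\zeta$, and put $T_n=n^{1/(N+1)}$. Given $k\le n$, let $i$ be the largest index with $\tau_i\le k$. Then $k\le CT_n^{i+1}$, so $\tau_i/k\ge1/(C^2T_n)$. By (6), $\mathcal E_k\gtrsim n/(T_nk)$, which exceeds $n^{1-\zeta}/k$ for large $n$. Again $\epsilon$ is arbitrary. ∎
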